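\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\U}{U}
\DeclareMathOperator{\Or}{O}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\OSp}{OSp}
\DeclareMathOperator{\UOSp}{UOSp}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\Res}{Res}

\title[A duality for Bessel-type integrals]{A duality for Bessel-type integrals over unitary and orthosymplectic supergroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A formula of Lehner, Wettig, Guhr and Wei, whose proof was completed by He, reduces a Bessel-type integral over $\U(m|n)$ to the same integral over $\U(m+n)$. This is shown to be one case of a duality which holds for all three families of compact superspaces attached to the chiral symmetry classes. The integrals over $\UOSp(m|2n)$ and $\U(m|2n)/\UOSp(m|2n)$ are obtained from those over $\Or(m+2n)$ and $\U(m+2n)/\Or(m+2n)$ by an explicit differential operator of order $n$. This holds in every rank, for arbitrary eigenvalues of the source and for any integer power of the superdeterminant. The proof identifies each superintegral with a leading Laurent coefficient of a Jack hypergeometric series and computes that coefficient by residues. A Weingarten formula for the orthosymplectic supergroup follows, as does a Pfaffian formula when the orthogonal part of the source is doubly degenerate.
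\end{abstract}

\maketitle

\section{Introduction}
While extending the character expansion method to supergroups, Lehner, Wettig, Guhr and Wei found a determinantal formula for a Bessel-type integral over $\U(m|n)$ \cite{LWGW08}. It rested on a conjectural power series identity, later proved by He \cite{H18}. The same determinant computes the corresponding integral over $\U(m+n)$, so the two integrals differ only by an elementary factor. The paper \cite{LWGW08} closes by proposing to include a superdeterminant and to treat other supergroup integrals.

Five symmetry classes of random matrix theory have a chiral symmetry, and the unitary supergroup belongs to just one of them. The other four lead to the orthosymplectic supergroup and to the quotient of the unitary supergroup by it \cite{Z96}. Bessel-type integrals are finite volume partition functions of quantum chromodynamics \cite{LS92}, where the quotient corresponds to real and pseudoreal quarks \cite{SV95}. The unitary argument depends on a factorization of supersymmetric Schur functions which their zonal analogues lack. It is shown here that the integrals over the compact forms of these spaces nevertheless reduce to ordinary integrals.

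Vectors are written in boldface, and $\Delta(\mathbf z)=\prod_{i<j}(z_i-z_j)$. Table \ref{tab: cases} pairs each superspace $M$ with an ordinary space $\widetilde M$ and fixes two constants $\alpha$ and $\eta$. All six spaces are realized by matrices in Section \ref{sec: superspaces}.

\begin{table}[ht]
\centering
\caption{The three dual pairs}
\label{tab: cases}
\begin{tabular}{|c|c|c|c|c|}
\hline
Case & $M$ & $\widetilde M$ & $\alpha$ & $\eta$\\\hline
(U) & $\U(m|n)$ & $\U(m+n)$ & $1$ & $0$\\
(O) & $\UOSp(m|2n)$ & $\Or(m+2n)$ & $2$ & $0$\\
(S) & $\U(m|2n)/\UOSp(m|2n)$ & $\U(m+2n)/\Or(m+2n)$ & $2$ & $1$\\\hline
\end{tabular}
\end{table}

For $\mathbf a\in\mathbf C^m$ and $\mathbf b\in\mathbf C^n$, let $A=\diag(\mathbf a\,|-\mathbf b)$ and $\widetilde A=\diag(\mathbf a,\mathbf b)$, with each $b_j$ repeated $\alpha$ times. Put $x_i=a_i^2$ and $y_j=b_j^2$. With $\Ber$ denoting the superdeterminant, define for $s\in\mathbf Z$
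\begin{align*}
\mathcal I_s&=\int_M\Ber(U)^{-s}\exp\big(\str A(U+U^{-1})\big)\,dU,\\
\mathcal J_s&=\int_{\widetilde M}\det(U)^{-s}\exp\big(\tr \widetilde A(U+U^{-1})\big)\,dU.
\end{align*}
Both measures are invariant, and the second has mass one. As in \cite{LWGW08}, invariance brings a generic supermatrix source to this diagonal form.

The main result is the following duality.

\begin{theorem}
\label{thm: duality}
Let $m,n\geq 0$ and $R(t)=t^\eta\prod_{i=1}^m(t-x_i)$. In case \textup{(U)}, let $\mathcal D$ be multiplication by $\prod_jR(y_j)$. In cases \textup{(O)} and \textup{(S)}, let
\begin{equation*}
\mathcal Df=\frac{1}{\Delta(\mathbf y)}\prod_{j=1}^n\left(R(y_j)\frac{\partial}{\partial y_j}+\frac12R'(y_j)\right)\big[\Delta(\mathbf y)f\big].
\end{equation*}
Then the invariant measure on $M$ can be normalized so that
\begin{equation*}
\mathcal I_s=\mathcal D\mathcal J_s\qquad\text{for all }s\in\mathbf Z.
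\end{equation*}
\end{theorem}

Case (U) with $s=0$ is the result of \cite{LWGW08,H18}, and the identity of \cite{H18} already contains the parameter that corresponds to $s$. The main content is therefore in cases (O) and (S). Earlier results for $\UOSp(m|2n)$ include a Harish-Chandra formula \cite{GK04} and an expression for the invariant measure in coordinates \cite{CZ12}. Partially quenched theories use real forms with one non-compact sector \cite{Z96,FA03}, and these are not treated here.

The proof of Theorem \ref{thm: duality} shows that $\mathcal I_s$ solves a system of differential equations which has, up to a scalar, only one power series solution. That solution is then written in two ways, giving a power series identity.

To state it, let $C_\lambda$ be the Jack symmetric functions with parameter $\alpha>0$, normalized by $\sum_{|\lambda|=k}C_\lambda=p_1^k$, and let
\begin{equation*}
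F(c)=\sum_\lambda\frac{C_\lambda}{|\lambda|!\,[c]_\lambda},\qquad [c]_\lambda=\prod_{(i,j)\in\lambda}\left(c+j-1-\frac{i-1}{\alpha}\right).
\end{equation*}
Write $F(c;\mathbf z)$ for the usual specialization, which is the series ${}_0F_1$. Write $F(c;\mathbf x|\mathbf y)$ for the specialization $p_k=\sum_{i\leq m}x_i^k-\alpha\sum_{j\leq n}y_j^k$. Let $F^*(c;\mathbf x|\mathbf y)$ be the first non-zero coefficient in the Laurent expansion of $F(c+\epsilon;\mathbf x|\mathbf y)$ at $\epsilon=0$. It is given explicitly in \eqref{eq: leading coefficient}.

\begin{theorem}
\label{thm: identity}
Let $\alpha\geq1$ and $w\geq0$ be integers, and let $c=(m+w)/\alpha-n$. Choose $\rho_1,\dotsc,\rho_\alpha\in\mathbf C$ with $\sum_l\rho_l^k=2\alpha$ for $1\leq k<\alpha$, and let $\mathbf u$ consist of the $\alpha n$ numbers $y_j+\rho_l(t_j-y_j)$. Then, for distinct $y_j$,
\begin{equation}
\label{eq: identity}
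\Res_{t_1=y_1}\dotsm\Res_{t_n=y_n}\Delta(\mathbf t)^{2\alpha}\prod_{j=1}^n\frac{t_j^w\prod_i(t_j-x_i)}{\prod_k(t_j-y_k)^\alpha}\,F(c+2n;\mathbf x,\mathbf u)=C\,F^*(c;\mathbf x|\mathbf y)
\end{equation}
in each degree. The constant $C$ does not depend on the degree or on $\mathbf x,\mathbf y$, and it is non-zero if $m+w\geq\alpha-1$.
\end{theorem}

For $\alpha=1$, the factorization of \cite{BR87} turns \eqref{eq: identity} into the identity of \cite{H18} at integer parameters, up to the constant. The differential equations are due to Muirhead \cite{M70}, Yan \cite{Y92} and Kaneko \cite{K93} when $n=0$. Their supersymmetric form was studied for ${}_2F_1$ by Desrosiers and Liu \cite{DL15}, who characterize the solution with constant term $1$. The superintegrals usually vanish at the origin and sit at poles of that solution, so a different uniqueness argument is needed. The variables $t_j$ are screening charges in the sense of \cite{DF84}, and their use as residues at integer $\alpha$ is borrowed from \cite{K91}. No result from conformal field theory is assumed.

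When the $a_i$ coincide in pairs, Theorem \ref{thm: duality} leads to a closed formula. For an integer $w\geq0$, with $I_k$ the modified Bessel function, put
\begin{equation*}
\xi(\mu)=\frac{\delta_{w,0}}{2}+\int_0^\mu I_{w-1}(4t)\,dt,\qquad K(\mu,\nu)=\int_0^1\big(\mu\xi'(t\mu)\xi(t\nu)-\nu\xi(t\mu)\xi'(t\nu)\big)dt.
\end{equation*}
For $\boldsymbol\mu=(\mu_1,\dotsc,\mu_r)$, let $\mathcal P(\boldsymbol\mu)$ be the Pfaffian of the matrix $(K(\mu_i,\mu_j))$. When $r$ is odd, the matrix is first bordered skew-symmetrically by the column $(\xi(\mu_i))$.

\begin{theorem}
\label{thm: pfaffian}
Let $s\in\{0,1\}$ in case \textup{(O)} or $s\geq0$ in case \textup{(S)}, and put $w=2s+\eta$. Suppose that $m=2l$ and $a_{2i-1}=a_{2i}$ for $i\leq l$. Then, for a non-zero constant $C$,
\begin{equation*}
\mathcal I_s=\frac{C\prod_{i,j}(y_j-x_{2i})}{\Delta(x_2,x_4,\dotsc,x_{2l})\Delta(\mathbf y)}\prod_{i=1}^la_{2i}^{-\eta}\prod_{j=1}^n\left(b_j^{\eta-1}\frac{\partial}{\partial b_j}\right)\mathcal P(a_2,a_4,\dotsc,a_{2l},\mathbf b).
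\end{equation*}
\end{theorem}

The right-hand side is again a Pfaffian, since each derivative acts on one row and column. In case (S) with $n=0$, it is the Pfaffian obtained from the chiral symplectic ensemble by Nagao and Nishigaki \cite{NN00}. The Pfaffian formulas for ratios of characteristic polynomials in \cite{BS06,KG10} are related in the same way to the non-compact forms.

The identification of $\mathcal I_0$ with $F^*$ also determines every polynomial integral over $\UOSp(m|2n)$. This is interpreted in the last section as a Weingarten formula.

\section{The Superspaces}
\label{sec: superspaces}
This section sets up the three integrals and proves two lemmas about them. See \cite{B87} for background on supermatrices and Berezin integration. All supermatrices are even, with entries in an auxiliary Grassmann algebra.

Write $V=\mathbf C^{m|\alpha n}=V_1\oplus\dots\oplus V_{m+n}$, where $V_i$ is an even line for $i\leq m$ and is odd of dimension $\alpha$ for $i>m$. Let $E_i$ be the projection onto $V_i$, and write $H_{ij}=E_iHE_j$. Put
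\begin{equation}
\label{eq: weights}
\mathbf z=(\mathbf x,\mathbf y),\qquad w_i=\str E_i=\begin{cases}1,&i\leq m,\\-\alpha,&i>m,\end{cases}
\end{equation}
and let $\delta=m-\alpha n$ and $\theta=1/\alpha$. When $\alpha=2$, give $V$ the standard orthosymplectic form, for which the $V_i$ are mutually orthogonal, and let $H^\dagger$ denote the adjoint for this bilinear form. Let $\mathcal S$ be the space of all supermatrices if $\alpha=1$, and of self-adjoint ones if $\alpha=2$. In both cases the diagonal blocks of $H\in\mathcal S$ are scalar, so $H_{ii}=w_i^{-1}\str(H_{ii})E_i$.

In cases (U) and (S), the variable $U$ is an invertible element of $\mathcal S$. In case (O), it satisfies $U^\dagger U=1$. The underlying domain of integration consists of the points whose two diagonal blocks are unitary, and so it is compact. The space $\widetilde M$ is the same construction with $(m,n)$ replaced by $(m+\alpha n,0)$.

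The measure $dU$ is a nowhere vanishing Berezin density. It is determined up to a scalar by invariance under $U\mapsto gUh$ in cases (U) and (O), and under $U\mapsto gUg^\dagger$ in case (S). For holomorphic integrands, $g$ and $h$ may lie in the complex supergroup, which is $\OSp(V)$ in case (O) and $\GL(V)$ otherwise. See \cite{CZ12} for case (O). In the other two cases, as in \cite{LSZ08},
\begin{equation}
\label{eq: flat}
dU=\Ber(U)^{-\kappa}DU,\qquad\kappa=\theta(\delta+\eta),
\end{equation}
where $DU$ is the flat holomorphic measure on $\mathcal S$. Indeed, $U\mapsto gU$ has Jacobian $\Ber(g)^\delta$ in case (U), and $U\mapsto gUg^\dagger$ has Jacobian $\Ber(g)^{\delta+1}$ in case (S). If $\kappa$ is not an integer, \eqref{eq: flat} is read on the double cover where $\Ber(U)^{1/2}$ is single-valued.

For a function $\Phi(\mathbf z)$, write
\begin{equation*}
D_i=\frac{1}{w_i}\frac{\partial}{\partial z_i},\qquad\Phi_{ij}=\frac{D_i\Phi-D_j\Phi}{z_i-z_j}.
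\end{equation*}

\begin{lemma}
\label{lemma: perturbation}
Let $X=\sum z_iE_i$ with the $z_i$ distinct. Let $\Phi$ be holomorphic near $X$ in $\mathcal S$ and invariant under conjugation by elements near the identity of $\GL(V)$ if $\alpha=1$, or of $\OSp(V)$ if $\alpha=2$. Then the Taylor series of $\Phi$ at $X$ is determined by the restriction $\Phi(\mathbf z)$ to diagonal matrices, and
\begin{equation*}
\begin{split}
\Phi(X+H)=\Phi&+\sum_i\str(H_{ii})D_i\Phi+\frac12\sum_{i,j}\str(H_{ii})\str(H_{jj})D_iD_j\Phi\\
&+\sum_{i<j}\str(H_{ij}H_{ji})\Phi_{ij}+O(H^3).
\end{split}
\end{equation*}
\end{lemma}
\begin{proof}
Let $Y=\sum_{i\neq j}H_{ij}/(z_i-z_j)$, which satisfies $Y^\dagger=-Y$ when $\alpha=2$. The off-diagonal blocks of $e^Y(X+H)e^{-Y}$ are $O(H^2)$, and its diagonal blocks are
\begin{equation*}
z_iE_i+H_{ii}+\sum_{j\neq i}\frac{H_{ij}H_{ji}}{z_i-z_j}+O(H^3).
\end{equation*}
Repeating this step removes the off-diagonal blocks to any order, and changes the diagonal ones only by $O(H^3)$. The diagonal blocks are scalar, so both claims follow.
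\end{proof}

The lemma will be combined with the following standard rule. On a super vector space with a non-degenerate even supersymmetric form, half the Laplacian in $H$ sends $(H,H)$ to the superdimension and sends $(H,W)^2$ to $(W,W)$. Call this operation \emph{contraction}.

\begin{lemma}
\label{lemma: laplace}
Let the numbers $a_i,b_j$ be positive and distinct. As $T\to\infty$, each of $\mathcal I_s(T\mathbf a,T\mathbf b)$ and $(\mathcal D\mathcal J_s)(T\mathbf a,T\mathbf b)$ is asymptotic to an expression $CT^de^{2T\tr\widetilde A}$ in which $C\neq0$ and neither $C$ nor $d$ depends on $s$.
\end{lemma}
\begin{proof}
On $\widetilde M$, and on the manifold underlying $M$, the exponent is $2T\operatorname{Re}\tr(\widetilde AU)$. It attains its maximum only at $U=1$, and the maximum is non-degenerate.

Let $2q$ be the odd dimension of $M$. In any chart, integrating out the odd coordinates multiplies the exponential by a polynomial in $T$ of degree at most $q$. The coefficient of $T^q$ is the product of the density, $\Ber(U)^{-s}$ and the Pfaffian of the odd Hessian, all taken on the underlying manifold. For $U=e^H$,
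\begin{equation*}
\str A(U+U^{-1})=2\str A+\str(AH^2)+O(H^3).
\end{equation*}
The odd coordinates contribute $\sum_{i,j}(a_i-b_j)\str(H_{i,m+j}H_{m+j,i})$ to $\str(AH^2)$, and this form is non-degenerate. At $U=1$, the coefficient of $T^q$ is therefore non-zero and independent of $s$. Laplace's method gives the claim for $\mathcal I_s$.

The claim for $\mathcal D\mathcal J_s$ is immediate in case (U). Otherwise, $\mathcal D$ is homogeneous under scaling, with principal part $\prod_j\frac{R(y_j)}{2b_j}\frac{\partial}{\partial b_j}$. Applying it under the integral sign multiplies the integrand by a power of $T$ and by a polynomial in $T$ whose top coefficient at $U=1$ is $\prod_j2R(y_j)/b_j\neq0$. Laplace's method applies again.
\end{proof}

\section{Jack Hypergeometric Series}
\label{sec: jack}
In this section $\alpha=1/\theta$ is any positive real number. Two known results on Jack functions are recalled, and the differential equations for $F$ are put in the form needed later. See \cite{M95} for background.

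\begin{proposition}[\cite{SV05}]
\label{prop: hook}
The polynomial $C_\lambda(\mathbf x|\mathbf y)$ vanishes identically if and only if $\lambda$ contains the box $(m+1,n+1)$.
\end{proposition}

This can also be seen from the duality of \cite[VI.10]{M95}. It makes $C_\lambda(\mathbf x|\mathbf y)$ a positive multiple of $\sum_\mu P^{(\alpha)}_{\lambda/\mu}(\mathbf x)Q^{(1/\alpha)}_{\mu'}(-\mathbf y)$, in which no cancellation occurs.

Call the set of boxes $(i,j)$ with $i\leq m$ or $j\leq n$ the \emph{hook}, and call a box \emph{singular} if $c+j-1-\theta(i-1)=0$. The singular boxes lie on a line along which $i$ and $j$ both increase. So the hook contains finitely many of them, and the smallest diagram $\lambda^0$ containing these is either empty or a rectangle inside the hook. By Proposition \ref{prop: hook}, the order of the pole of $F(c+\epsilon;\mathbf x|\mathbf y)$ is the number of singular boxes in the hook, and
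\begin{equation}
\label{eq: leading coefficient}
F^*(c;\mathbf x|\mathbf y)=\sum_{\substack{\lambda\supseteq\lambda^0\\\lambda_{m+1}\leq n}}\frac{C_\lambda(\mathbf x|\mathbf y)}{|\lambda|!\,[c]'_\lambda},
\end{equation}
where the prime means that vanishing factors are omitted.

Now let $z_1,\dotsc,z_N$ be variables with arbitrary non-zero weights $w_1,\dotsc,w_N$. Define $D_i$ as before, and let
\begin{equation*}
L_i=z_iD_i^2+cD_i+\theta\sum_{j\neq i}\frac{w_jz_j}{z_i-z_j}(D_i-D_j).
\end{equation*}
This operator lowers degree by one, and for a formal series the equation $L_i\Phi=\Phi$ is read degree by degree. It will only be used when $w_i\in\{1,-\alpha\}$, which is equivalent to
\begin{equation}
\label{eq: degenerate}
w_i^{-1}-\theta w_i=1-\theta.
\end{equation}

\begin{proposition}[\cite{Y92,K93}]
\label{prop: kaneko}
Suppose that no $[c]_\lambda$ vanishes and that all weights equal $1$. Then $L_iF(c;\mathbf z)=F(c;\mathbf z)$ for all $i$.
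\end{proposition}

The cited papers give the system for ${}_2F_1(a,b;c;\mathbf z)$. The form above follows on replacing $\mathbf z$ by $\mathbf z/(ab)$ and letting $a,b\to\infty$ in each degree. The next lemma extends it to other weights, as is done in \cite{DL15} for the weights \eqref{eq: weights}.

\begin{lemma}
\label{lemma: weights}
Suppose that no $[c]_\lambda$ vanishes, and let $\Phi$ be the specialization $p_k=\sum_jw_jz_j^k$ of $F(c)$. If $w_i\in\{1,-\alpha\}$, then $L_i\Phi=\Phi$, whatever the other weights are.
\end{lemma}
\begin{proof}
Let $G(v)=\sum_{k\geq1}kv^{k-1}\partial/\partial p_k$. On functions of the $p_k$, the operator $D_j$ acts as $G(z_j)$, and $D_i^2$ acts as $G(z_i)^2+w_i^{-1}G'(z_i)$. Add and subtract the term $\theta w_iz_iG'(z_i)$, which is the missing term $j=i$ of the sum in $L_i$. By \eqref{eq: degenerate}, $L_i$ then acts as the value at $v=z_i$ of
\begin{equation*}
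\mathcal L(v)=vG(v)^2+(1-\theta)vG'(v)+cG(v)+\theta\sum_{k>l\geq1}kp_lv^{k-l-1}\frac{\partial}{\partial p_k}.
\end{equation*}
This operator does not involve the weights. In $N>d$ variables of weight $1$, the functions $z_1,p_1,\dotsc,p_d$ are algebraically independent. So Proposition \ref{prop: kaneko} gives $\mathcal L(v)F(c)=F(c)$ identically in $v$ and the $p_k$.
\end{proof}

It is useful to regard the origin as one more point $z_0=0$, with weight $w_0=\alpha c-\sum_{j\geq1}w_j$. Define
\begin{equation*}
\Omega=\prod_{0\leq j<k\leq N}(z_k-z_j)^{\theta w_jw_k/2},\qquad h(v)=\frac{\theta v^2}{4}-\frac{(1-\theta)v}{2}.
\end{equation*}
Conjugation by $\Omega$ brings $L_i$ to the form introduced in \cite{BPZ84}.

\begin{lemma}
\label{lemma: gauge}
If $w_i\in\{1,-\alpha\}$, then with $\partial_j=\partial/\partial z_j$,
\begin{equation*}
\Omega L_i\Omega^{-1}=z_iD_i^2+\theta\partial_i-\frac{\theta h(w_0)}{z_i}-\theta\sum_{j\neq0,i}\left(\frac{z_j}{z_i-z_j}\partial_j+\frac{h(w_j)z_i}{(z_i-z_j)^2}\right).
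\end{equation*}
\end{lemma}
\begin{proof}
Let $\phi_j=\frac\theta2\sum_{k\geq0,\,k\neq j}w_k/(z_j-z_k)$, so that $\Omega D_j\Omega^{-1}=D_j-\phi_j$ and $\sum_{j\geq0}w_j\phi_j=0$. Put $r_j=(z_i-z_j)^{-1}$, and let the sums below run over $j\geq0$ with $j\neq i$. Since $z_jr_j=z_ir_j-1$, the coefficient of $D_i$ in $\Omega L_i\Omega^{-1}$ is
\begin{equation*}
c-2z_i\phi_i+\theta\sum w_jz_jr_j=c-\theta\sum w_j=\theta w_i.
\end{equation*}
The other derivative terms are unchanged. As $\theta\sum w_j(\phi_i-\phi_j)=c\phi_i$, the term of order zero is
\begin{equation*}
z_i(\phi_i^2-D_i\phi_i)-c\phi_i-\theta\sum w_jz_jr_j(\phi_i-\phi_j)=z_i\Big(-\phi_i^2-D_i\phi_i+\theta\sum w_jr_j\phi_j\Big).
\end{equation*}
Here $-D_i\phi_i=\frac{\theta}{2w_i}\sum w_jr_j^2$. The identity $(r_j-r_k)/(z_j-z_k)=r_jr_k$ gives
\begin{equation*}
\theta\sum w_jr_j\phi_j=\phi_i^2-\frac{\theta^2}{4}\sum(w_j^2+2w_iw_j)r_j^2.
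\end{equation*}
By \eqref{eq: degenerate}, the total is $-\theta z_i\sum h(w_j)r_j^2$.
\end{proof}

Put $\gamma=1-\theta-\theta w_0$. Replacing $c$ by $c+2\gamma$ leaves $h(w_0)$ unchanged, changes the sign of $\gamma$, and multiplies $\Omega$ by $\prod_{j\geq1}z_j^{w_j\gamma}$. Lemma \ref{lemma: gauge} therefore gives the reflection rule
\begin{equation}
\label{eq: reflection}
L_i\big|_{c+2\gamma}=\prod_{j\geq1}z_j^{-w_j\gamma}\circ L_i\big|_c\circ\prod_{j\geq1}z_j^{w_j\gamma}.
\end{equation}

\section{Proof of Theorem \ref{thm: identity}}
\label{sec: identity}
Both sides of \eqref{eq: identity} will be shown to solve the system
\begin{equation}
\label{eq: system}
L_i\Phi=\Phi\qquad(1\leq i\leq m+n)
\end{equation}
with the weights \eqref{eq: weights}. The first step is a uniqueness statement which remains valid at the poles of $F$.

\begin{lemma}
\label{lemma: uniqueness}
For every $\alpha>0$ and $c\in\mathbf C$, the formal power series solutions of \eqref{eq: system} are exactly the multiples of $F^*(c;\mathbf x|\mathbf y)$.
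\end{lemma}
\begin{proof}
By Lemma \ref{lemma: weights}, $F(c+\epsilon;\mathbf x|\mathbf y)$ is fixed by $L_i+\epsilon D_i$. In each degree this is an identity of rational functions of $\epsilon$. Taking leading coefficients shows that $F^*$ is a solution.

The bound on the dimension is proved by induction on $m+n$, for all $\alpha$ and $c$ at once. It is trivial when there are no variables. Given a solution $\Phi$, fix $i$ and write $\Phi=\sum_kz_i^k\Phi^{(k)}$. Setting $z_i=0$ in the equations with index $j\neq i$ shows that $\Phi^{(0)}$ solves the system in the remaining variables, with the same $c$. By \eqref{eq: degenerate}, the coefficient of $z_i^{k-1}$ in the $i$th equation takes the form
\begin{equation}
\label{eq: recursion}
k(k-w_i\gamma)\Phi^{(k)}=\sum_{l<k}Q_{kl}\Phi^{(l)}.
\end{equation}
The $Q_{kl}$ are differential operators in the remaining variables, with Laurent polynomial coefficients that do not depend on $c$. If $w_i\gamma$ is not a positive integer, then $\Phi$ is determined by $\Phi^{(0)}$ and the induction hypothesis applies.

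Such an $i$ exists whenever $m$ and $n$ are both positive, because $\gamma$ and $-\alpha\gamma$ cannot both be positive. If $m=0$, then in the variables $\alpha^2y_j$ the system becomes the one with all weights equal to $1$ and parameters $(1/\alpha,-\alpha c)$. So it remains to treat the case where $n=0$ and $\gamma$ is a positive integer.

In this case the box $(m,\gamma)$ is singular. Let $F^*_m$ and $F^*_{m-1}$ be the leading coefficients in all the variables and in the variables other than $z_i$. The corresponding poles have orders $r+1$ and $r$ for some $r\geq0$, so $F_m^*$ vanishes at $z_i=0$. Since $F_m^*$ is a non-zero solution, \eqref{eq: recursion} shows that $(F_m^*)^{(\gamma)}\neq0$.

At the parameter $c+\epsilon$, the factor on the left of \eqref{eq: recursion} is $k(k-\gamma+\epsilon)$. Solving for $\Phi^{(1)},\dotsc,\Phi^{(\gamma-1)}$ shows that every solution at this parameter satisfies
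\begin{equation}
\label{eq: obstruction}
\gamma\epsilon\,\Phi^{(\gamma)}=Q_\epsilon\Phi^{(0)},
\end{equation}
where the differential operator $Q_\epsilon$ is regular at $\epsilon=0$. Apply this to $\epsilon^rF(c+\epsilon;\mathbf x)$ and let $\epsilon\to0$, giving
\begin{equation*}
Q_0F^*_{m-1}=\gamma(F_m^*)^{(\gamma)}\neq0.
\end{equation*}

Now let $\Phi$ be any solution at $c$. By induction $\Phi^{(0)}$ is a multiple of $F^*_{m-1}$, and by \eqref{eq: obstruction} it is killed by $Q_0$. Hence $\Phi^{(0)}=0$, and \eqref{eq: recursion} shows that $z_i^\gamma$ divides $\Phi$. This holds for every $i$, so $\Phi\prod_jz_j^{-\gamma}$ is a power series. By \eqref{eq: reflection}, it solves the system in which $\gamma$ is replaced by $-\gamma$, and that case has already been settled.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: identity}]
Let $\omega$ be the factor multiplying $F(c+2n;\mathbf x,\mathbf u)$ in \eqref{eq: identity}, and write $\Res$ for the iterated residue. Let $H_d$ be the result of applying $\Res\omega$ to the part of $F(c+2n;\mathbf x,\mathbf u)$ of degree $d$, and let $H_{-1}=0$. Only diagrams with at most $m+\alpha n$ rows contribute. For these, every factor of $[c+2n]_\lambda$ is at least $\theta(w+1)$, so $H_d$ is well defined.

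Give the variables $t_j$ the weight $2\alpha$. For a symmetric function $f$, let $\widehat f$ be its specialization
\begin{equation*}
p_k=\sum_ix_i^k-\alpha\sum_jy_j^k+2\alpha\sum_jt_j^k.
\end{equation*}
The choice of the $\rho_l$ ensures that
\begin{equation*}
\sum_l\big(y_j+\rho_l(t_j-y_j)\big)^k\equiv2\alpha t_j^k-\alpha y_j^k\pmod{(t_j-y_j)^\alpha}.
\end{equation*}
Near $\mathbf t=\mathbf y$, the function $\omega\prod_j(t_j-y_j)^\alpha$ is holomorphic. Therefore
\begin{equation}
\label{eq: replace}
\Res\omega f(\mathbf x,\mathbf u)=\Res\omega\widehat f.
\end{equation}

First, $H_d$ is a polynomial. Indeed, expansion at infinity shows that the integral of $\omega\widehat f$ over large circles in all the $t_j$ is a polynomial in $\mathbf x,\mathbf y$. Replace each large circle by small circles around the $y_k$, and consider a term in which $q\geq2$ variables encircle the same $y_k$. In these variables $\Delta(\mathbf t)^{2\alpha}$ vanishes to total order $\alpha q(q-1)$, while the residue extracts a Taylor coefficient of total order $(\alpha-1)q$. So the term is zero. The other $n!$ terms are equal by symmetry, and each is $(2\pi i)^n\Res\omega\widehat f$. Thus $H_d$ is a polynomial, and it is homogeneous of degree $d+n(m+w+1-\alpha)$.

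Next, $L_iH_d=H_{d-1}$. To see this, let $\mathbf z$ vary in a small open set where its coordinates are distinct and non-zero, and compute $\Res$ on fixed small circles. Replace $w$ by $w+\epsilon$ and $c$ by $c+\theta\epsilon$, with $\epsilon$ small and non-zero. Then no $[c+2n]_\lambda$ vanishes, and \eqref{eq: replace} still holds.

Let $\widehat L_i$ and $\widehat\Omega$ be the objects of Section \ref{sec: jack} for the variables $(\mathbf x,\mathbf y,\mathbf t)$ and the parameter $c+2n$. The origin has weight $w$ both here and for the variables $(\mathbf x,\mathbf y)$ with parameter $c$, and $\widehat\Omega$ is a constant times $\omega\Omega$. Since $h(2\alpha)=1$, the terms of Lemma \ref{lemma: gauge} which involve the $t_j$ are total derivatives, and
\begin{equation*}
\omega\widehat L_i\omega^{-1}=L_i-\theta\sum_{j=1}^n\frac{\partial}{\partial t_j}\circ\frac{t_j}{z_i-t_j}\qquad(1\leq i\leq m+n).
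\end{equation*}
Apply this to $\omega\widehat F(c+2n)$ degree by degree, and take residues. The total derivatives drop out, so Lemma \ref{lemma: weights} and \eqref{eq: replace} give $L_iH_d=H_{d-1}$. Each $H_d$ is holomorphic in $\mathbf z$ and $\epsilon$ near $\epsilon=0$, and so the relation persists at $\epsilon=0$.

It follows that $\sum_dH_d$ is a power series solution of \eqref{eq: system}, and Lemma \ref{lemma: uniqueness} gives \eqref{eq: identity}.

Finally, set $\mathbf x=0$ in $H_0$, substitute $t_j=y_j\tau_j$, and let every ratio $y_{j+1}/y_j$ tend to $0$. For $j<k$,
\begin{equation*}
\frac{(t_j-t_k)^{2\alpha}}{(t_j-y_k)^\alpha(t_k-y_j)^\alpha}\to(-\tau_j)^\alpha
\end{equation*}
uniformly on small circles around $\tau_j=\tau_k=1$. Hence
\begin{equation*}
H_0\prod_jy_j^{\alpha-1-m-w}\to\pm\prod_{j=1}^n\binom{m+w+\alpha(n-j)}{\alpha-1},
\end{equation*}
which is non-zero when $m+w\geq\alpha-1$.
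\end{proof}

\section{Proof of Theorem \ref{thm: duality}}
\label{sec: duality}
In this section the integrals are shown to satisfy \eqref{eq: system}. Theorem \ref{thm: identity} then gives the duality up to a scalar, and the scalar is fixed by Lemma \ref{lemma: laplace}.

\begin{lemma}
\label{lemma: ward}
Let $s\geq0$, with $s\leq1$ in case \textup{(O)}, and put $w=\alpha s+\eta$. Then $\mathcal I_s=\Ber(A)^s\Phi(\mathbf z)$, where $\Phi$ is an entire solution of \eqref{eq: system} with $c=\theta(\delta+w)$.
\end{lemma}
\begin{proof}
It suffices to check the equations when the $z_i$ are distinct and non-zero. Angle brackets denote an insertion into the integral under discussion.

Consider cases (U) and (S), where $c=\kappa+s$. For $X\in\mathcal S$, let
\begin{equation*}
\Phi(X)=\int_M\Ber(U)^{-c}\exp\big(\str(U+XW)\big)DU,\qquad W=U^{-1}.
\end{equation*}
This function is entire and has the invariance required in Lemma \ref{lemma: perturbation}. The substitution $U\mapsto A^{-1/2}UA^{-1/2}$ gives $\mathcal I_s=\Ber(A)^s\Phi(A^2)$. Take $X=A^2$. By Stokes' theorem, the derivative of the integrand with respect to $U$ in the constant direction $E_i$ integrates to zero. This says
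\begin{equation}
\label{eq: ward}
w_i\Phi=c\langle\str W_{ii}\rangle+\sum_jz_j\langle\str(W_{ij}W_{ji})\rangle.
\end{equation}
Because $W_{ii}$ is scalar, $\langle\str W_{ii}\rangle=w_iD_i\Phi$ and $\langle\str(W_{ii}^2)\rangle=w_iD_i^2\Phi$.

For $j\neq i$, consider the subspace of $\mathcal S$ on which $H=H_{ij}+H_{ji}$, with the form $(H,H')=\str(HH')$. It has superdimension $2\theta w_iw_j$. On it, Lemma \ref{lemma: perturbation} gives $\langle(\str HW)^2\rangle=(H,H)\Phi_{ij}$, and contraction gives
\begin{equation*}
\langle\str(W_{ij}W_{ji})\rangle=\theta w_iw_j\Phi_{ij}.
\end{equation*}
Substituting in \eqref{eq: ward} and dividing by $w_i$ yields $L_i\Phi=\Phi$.

In case (O), $\str(AU^{-1})=\str(AU)$. So $\mathcal I_s=Z(A)$, where
\begin{equation*}
Z(B)=\int_M\Ber(U)^{-s}\exp(2\str BU)\,dU.
\end{equation*}
This function satisfies $Z(gBh)=\Ber(gh)^sZ(B)$ for $g,h\in\OSp(V)$. For $B$ near $A$, take the square root of $B^\dagger B$ which is near $A$. Then $B(B^\dagger B)^{-1/2}$ lies in $\OSp(V)$ and is near the identity. Hence $Z(B)=\Psi(B^\dagger B)$ for a function $\Psi$ to which Lemma \ref{lemma: perturbation} applies.

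Let $H=E_iHE_j$, and use the form $(H,H')=\str(H^\dagger H')$ on this block, which has superdimension $w_iw_j$. Writing $A=\sum\sigma_iE_i$,
\begin{equation*}
(A+H)^\dagger(A+H)=A^2+\sigma_i(H+H^\dagger)+H^\dagger H.
\end{equation*}
Comparing the quadratic terms of $Z(A+H)$ gives
\begin{equation*}
2\langle(\str HU)^2\rangle=\begin{cases}(H,H)(D_j\Psi+z_i\Psi_{ij}),&j\neq i,\\(H,H)D_i\Psi+2z_i(H,E_i)^2D_i^2\Psi,&j=i.\end{cases}
\end{equation*}
Contract, and use $D_j\Psi+z_i\Psi_{ij}=D_i\Psi+z_j\Psi_{ij}$, to obtain
\begin{equation*}
2\langle\str((U_{ji})^\dagger U_{ji})\rangle=\begin{cases}w_iw_j(D_i\Psi+z_j\Psi_{ij}),&j\neq i,\\w_i^2D_i\Psi+2w_iz_iD_i^2\Psi,&j=i.\end{cases}
\end{equation*}
Since $U^\dagger U=1$, the left-hand sides sum over $j$ to $2w_i\Psi$. Thus $\Psi$ solves \eqref{eq: system} with $c=\delta/2$.

For $s=0$, take $\Phi=\Psi$. For $s=1$, note that $\gamma=1/2$ at $c=\delta/2$, so by \eqref{eq: reflection} the function $\Phi=\Psi/\Ber(A)$ solves the system with $c=\delta/2+1$. Multiplying $A$ by the elements $1-2E_i$ of $\OSp(V)$ shows that $Z(A)$ is even in each $b_j$ and has parity $(-1)^s$ in each $a_i$. Since $\Ber A=\prod_ia_i/\prod_jy_j$, the function $\Phi$ is entire in $\mathbf z$ for both values of $s$.
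\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: duality}]
By Lemma \ref{lemma: laplace}, no $\mathcal I_s$ vanishes identically. Inversion carries $dU$ to an invariant measure, and so to a multiple of $dU$. The multiple is $1$ because $\mathcal I_0\neq0$. Hence $\mathcal I_{-s}=\mathcal I_s$, and likewise $\mathcal J_{-s}=\mathcal J_s$. In case (O), both depend only on the parity of $s$. So assume that $s$, $w$ and $c$ are as in Lemma \ref{lemma: ward}.

By Lemmas \ref{lemma: uniqueness} and \ref{lemma: ward}, $\mathcal I_s$ is a non-zero multiple of $\Ber(A)^sF^*(c;\mathbf x|\mathbf y)$. The same lemmas apply to $\widetilde M$. There the parameter is $\theta(m+\alpha n+w)=c+2n$, and the first $m+\alpha n$ rows contain no singular box. Thus
\begin{equation}
\label{eq: ordinary}
\mathcal J_s=C\det(\widetilde A)^sF_0,
\end{equation}
where $C\neq0$ and $F_0$ is $F(c+2n)$ evaluated at $\mathbf x$ and $\alpha$ copies of $\mathbf y$.

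Next, evaluate the left-hand side of \eqref{eq: identity}. Put $R_w(t)=t^w\prod_i(t-x_i)=t^{\alpha s}R(t)$. For $\alpha=1$ the poles are simple, and the residue is $\pm F_0\prod_jR_w(y_j)$.

For $\alpha=2$, take $\rho_1=\rho_2=2$, so that $\mathbf u$ consists of two copies of each $u_j=2t_j-y_j$. Work modulo the squares $(t_j-y_j)^2$. If $p^2=q^2=0$, then
\begin{equation*}
(1+p+q)^4(1+p)^{-2}(1+q)^{-2}=1+2p+2q.
\end{equation*}
Taking $p=(t_j-y_j)/(y_j-y_k)$ and $q=(t_k-y_k)/(y_k-y_j)$ gives
\begin{equation*}
\frac{(t_j-t_k)^4}{(t_j-y_k)^2(t_k-y_j)^2}\equiv\frac{u_j-u_k}{y_j-y_k}.
\end{equation*}
Also $R_w(t_j)\equiv R_w(y_j)+\frac12R_w'(y_j)(u_j-y_j)$. The residue is therefore
\begin{equation*}
\frac{2^n}{\Delta(\mathbf y)}\prod_j\left(R_w(y_j)\frac{\partial}{\partial y_j}+\frac12R_w'(y_j)\right)\big[\Delta(\mathbf y)F_0\big].
\end{equation*}

Now $R_w\partial_t+\frac12R_w'=t^s\circ(R\partial_t+\frac12R')\circ t^s$ when $\alpha=2$. So for both values of $\alpha$, \eqref{eq: ordinary} shows that $\Ber(A)^s$ times the residue is a non-zero multiple of $\mathcal D\mathcal J_s$. Theorem \ref{thm: identity} then gives $\mathcal D\mathcal J_s=C_s\mathcal I_s$ for some constant $C_s$. By Lemma \ref{lemma: laplace}, $C_s$ is non-zero and independent of $s$, and it can be absorbed into the measure.
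\end{proof}

\section{Proof of Theorem \ref{thm: pfaffian}}
The ordinary integral is computed first. The method follows \cite{H18}: a block decomposition reduces it to a known unitary integral, and the result is then extended in the parameter by rationality.

\begin{lemma}
\label{lemma: pfaffian}
Let $w\geq0$ be an integer, and put $\zeta_i=\mu_i^2$ for $i\leq r$. Then for $\alpha=2$ and some constant $C\neq0$,
\begin{equation}
\label{eq: ordinary pfaffian}
\mathcal P(\boldsymbol\mu)=C\Delta(\boldsymbol\zeta)\,F(r+w/2;\boldsymbol\zeta,\boldsymbol\zeta)\prod_i\mu_i^w.
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that $w=2s+1$ and that $\mu=\diag(\boldsymbol\mu)$ is real. Let $\mathcal J$ be the ordinary integral over symmetric unitary matrices of size $2r$, with source $\diag(\mu,\mu)$. By \eqref{eq: ordinary}, it is a non-zero multiple of $F(r+w/2;\boldsymbol\zeta,\boldsymbol\zeta)\prod_i\mu_i^{2s}$. Substitute $U\mapsto gUg^T$ with $g=\frac{1}{\sqrt2}\left(\begin{smallmatrix}1&1\\i&-i\end{smallmatrix}\right)$, in blocks of size $r$. The exponent becomes $4\operatorname{Re}\tr(\mu U_{12})$.

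An invariantly distributed symmetric unitary matrix can be written as
\begin{equation*}
U=\begin{pmatrix}u&0\\0&v\end{pmatrix}\begin{pmatrix}\sqrt{1-\tau^2}&\tau\\\tau&-\sqrt{1-\tau^2}\end{pmatrix}\begin{pmatrix}u^T&0\\0&v^T\end{pmatrix}.
\end{equation*}
Here $u,v,\tau$ are independent, $u$ and $v$ are Haar distributed in $\U(r)$, and $\tau$ is diagonal with density proportional to $|\Delta(\tau_1^2,\dotsc,\tau_r^2)|$ on $[0,1]^r$ \cite{B97}. By \cite{SW03},
\begin{equation*}
\int_{\U(r)\times\U(r)}\det(uv)^{-2s}e^{4\operatorname{Re}\tr(\mu u\tau v^T)}du\,dv=C\frac{\det(I_{2s}(4\mu_i\tau_j))}{\Delta(\boldsymbol\zeta)\Delta(\tau_1^2,\dotsc,\tau_r^2)}.
\end{equation*}
So $\Delta(\boldsymbol\zeta)\mathcal J$ is a constant times the integral of $\det(\xi'(\mu_i\tau_j))$ over $1>\tau_1>\dots>\tau_r>0$. By de Bruijn's formula \cite{dB55}, this integral is the Pfaffian with entries
\begin{equation*}
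\int_0^1\!\!\int_0^1\operatorname{sgn}(t-t')\xi'(\mu_it)\xi'(\mu_jt')\,dt\,dt'=\frac{K(\mu_i,\mu_j)}{\mu_i\mu_j},
\end{equation*}
bordered by $\xi(\mu_i)/\mu_i$ if $r$ is odd. This proves \eqref{eq: ordinary pfaffian} for odd $w$.

For every integer $w\geq0$, $\xi(\mu)$ is a non-zero multiple of $\sum_{k\geq0}g_k\mu^{2k+w}$, where
\begin{equation*}
g_0=1,\qquad g_k=\frac{4^k}{k!\,(w+1)\dotsm(w+k-1)\,(2k+w)}\quad(k\geq1).
\end{equation*}
Integrate termwise in $K$, and use Schur's identity $\Pf\big(\frac{e_i-e_j}{e_i+e_j}\big)=\prod_{i<j}\frac{e_i-e_j}{e_i+e_j}$, with a border of ones for odd $r$. This shows that $\mathcal P(\boldsymbol\mu)\prod_i\mu_i^{-w}$ is a non-zero multiple of
\begin{equation*}
\sum_{k_1,\dotsc,k_r\text{ distinct}}\ \prod_{i<j}\frac{k_i-k_j}{k_i+k_j+w}\prod_ig_{k_i}\zeta_i^{k_i}.
\end{equation*}
For $w\geq0$, the lowest term is a positive multiple of $\Delta(\boldsymbol\zeta)$. After dividing by that multiple, the coefficients are rational functions of $w$ with no poles in $w\geq0$. The same is true of the coefficients of $\Delta(\boldsymbol\zeta)F(r+w/2;\boldsymbol\zeta,\boldsymbol\zeta)$. The two series agree for all positive odd $w$, and so for all $w\geq0$.
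\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: pfaffian}]
Take $r=l+n$ and $\boldsymbol\mu=(a_2,a_4,\dotsc,a_{2l},\mathbf b)$. By \eqref{eq: ordinary} and Lemma \ref{lemma: pfaffian},
\begin{equation*}
\mathcal J_s=C\frac{\mathcal P(\boldsymbol\mu)}{\Delta(\boldsymbol\zeta)\prod_i\mu_i^\eta}.
\end{equation*}
Here $R(y_j)=S_j^2$ with $S_j=b_j^\eta\prod_i(y_j-x_{2i})$, so the $j$th factor of $\mathcal D$ is $S_j\circ\frac{1}{2b_j}\frac{\partial}{\partial b_j}\circ S_j$. The product $\Delta(\mathbf y)\prod_jS_j$ cancels every factor of the denominator of $\mathcal J_s$ which depends on $\mathbf b$. Theorem \ref{thm: duality} now gives the stated formula.
\end{proof}

\section{Weingarten Interpretation}
In this section, the integral of case (O) is used as a generating function for the moments of $\UOSp(m|2n)$.

A pairing $\pi$ of $\{1,\dotsc,2k\}$ defines an invariant tensor $|\pi\rangle\in V^{\otimes2k}$ and an invariant functional $\langle\pi|$, by placing the form on each pair with the usual sign rule. The vector space with the pairings as a basis is the direct sum of the Specht modules $S^{2\lambda}$ with $|\lambda|=k$. Let $\Pi_\lambda$ be the matrix of the projection onto $S^{2\lambda}$. If $\pi\cup\sigma$ consists of cycles of lengths $2\nu_1,2\nu_2,\dotsc$, let $p(\pi,\sigma)=p_{\nu_1}p_{\nu_2}\dotsm$. The theory of zonal polynomials \cite[VII.2]{M95} gives, for $\alpha=2$,
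\begin{equation}
\label{eq: zonal}
\sum_{\pi,\sigma}\Pi_\lambda(\pi,\sigma)p(\pi,\sigma)=(2k-1)!!\,C_\lambda.
\end{equation}

\begin{corollary}
\label{cor: weingarten}
The odd moments of $\UOSp(m|2n)$ vanish, and its invariant measure can be normalized so that for every $k\geq0$,
\begin{equation*}
\int_{\UOSp(m|2n)}U^{\otimes2k}\,dU=\sum_\lambda\frac{\sum_{\pi,\sigma}\Pi_\lambda(\pi,\sigma)\,|\pi\rangle\langle\sigma|}{\prod'_{(i,j)\in\lambda}(m-2n+2j-i-1)}.
\end{equation*}
The sum is over partitions $\lambda$ of $k$ with $\lambda_{m+1}\leq n$ and, if $m\geq2$, with $\lambda_{m-1}\geq n$. Vanishing factors are omitted from the product.
\end{corollary}
\begin{proof}
The odd moments vanish because $-1\in\OSp(V)$. Take $s=0$ and $c=\delta/2$. The singular boxes are $(m-1-2q,n-q)$ for integers $q$ making both coordinates positive, and those in the hook have $q\geq0$. So the partitions in the statement are those in \eqref{eq: leading coefficient}. If $r$ is the number of singular boxes in the hook, then the product in the denominator is $2^{k-r}[c]'_\lambda$.

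By Lemmas \ref{lemma: laplace}, \ref{lemma: uniqueness} and \ref{lemma: ward}, the measure can be normalized so that $Z(A)=2^rF^*(c;\mathbf x|\mathbf y)$. By Lemma \ref{lemma: perturbation}, each homogeneous part of this identity extends to all supermatrices $B$, with $p_j=\str((B^\dagger B)^j)$. The part of degree $2k$ reads
\begin{equation*}
\int(\str BU)^{2k}\,dU=(2k-1)!!\sum_\lambda\frac{C_\lambda}{2^{k-r}[c]'_\lambda}.
\end{equation*}
Under the same specialization, $\langle\sigma|B^{\otimes2k}|\pi\rangle=p(\pi,\sigma)$. So by \eqref{eq: zonal}, the two sides of the claimed formula have the same supertrace against every $B^{\otimes2k}$. Both commute with permutations of the tensor factors, and so they are equal by polarization.
\end{proof}

For $n=0$ this is the Weingarten formula for the orthogonal group \cite{CM09}, whose Weingarten matrix in dimension $N\geq k$ is
\begin{equation*}
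\sum_{|\lambda|=k}\frac{\Pi_\lambda}{\prod_{(i,j)\in\lambda}(N+2j-i-1)}.
\end{equation*}
Corollary \ref{cor: weingarten} gives a meaning to the poles of this rational function of $N$. Discard the diagrams outside the hook, and take the coefficient of $(N-m+2n)^{-r}$ with $r=\min(n,\lfloor m/2\rfloor)$. The result is the Weingarten matrix of $\UOSp(m|2n)$. For $\U(m|n)$, the analogous information is contained in the orthogonality relations of \cite{AMU97}, which were the starting point of \cite{LWGW08}.

\end{document}
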